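\documentclass[11pt]{amsart}
\usepackage{amssymb, amsmath, amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\divg}{div}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\tr}{tr}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\LC}{\overline{\nabla}}

\begin{document}

\title[Geodesics of the Bregman-Wasserstein connections]{Geodesics of the Bregman-Wasserstein connections: a logarithm without an exponential}
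\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The primal and dual connections of a Bregman divergence lift to a conjugate pair of connections on Wasserstein space. We ask whether these connections have geodesics, and show that the answer depends on the data prescribed. On every Bregman manifold of dimension at least two with a non-quadratic generator, and at every smooth positive density, a generic smooth initial velocity is not the velocity of any geodesic. This holds even for solutions of finite smoothness that are local in space and time. In particular, generic primal and dual displacement interpolations are not geodesics. More generally, the Levi-Civita connection is the only torsion-free connection whose lift has an exponential map. In contrast, on a closed manifold every smooth positive density is joined to every nearby one by a unique small geodesic, of any prescribed finite smoothness. For periodic generators, McCann's internal energies are convex along these geodesics. The proofs rest on an equation of Kolmogorov type for the logarithm of the density.
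\end{abstract}

\maketitle

\section{Introduction} \label{sec:intro}

{\it Geodesics} are a basic tool in both of the geometries commonly placed on probability distributions:
\begin{itemize}
\item[(i)] in {\it information geometry}, a Bregman divergence induces a Hessian metric and two flat connections, whose geodesics describe projections and the Pythagorean theorem \cite{A16};
\item[(ii)] in {\it optimal transport}, the geodesics of Otto's metric are McCann's displacement interpolations, along which the entropy and other internal energies are convex \cite{L08, M97, O01}.
\end{itemize}
Kainth, Rankin and Wong \cite{KRW} combined the two. Starting from the {\it Bregman-Wasserstein divergence}, they lifted the primal and dual connections of a Bregman manifold $\M$ to torsion-free connections on the space $\cP^\infty(\M)$ of smooth positive densities, conjugate with respect to Otto's metric. Tangent vectors are represented by gradient fields, and the lift of a connection $\nabla$ is obtained by applying $\nabla$ and projecting back onto gradients. By the parallel transport equation \cite[Proposition 4.9]{KRW}, a geodesic of the lift is a solution of
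\begin{equation} \label{eqn:geodesic}
\partial_t \rho + \divg(\rho v) = 0, \qquad \divg\big(\rho\,(\partial_t v + \nabla_v v)\big) = 0, \qquad v_t = \grad \phi_t.
\end{equation}

In this paper we ask whether \eqref{eqn:geodesic} has solutions. The obvious candidates are the {\it primal} and {\it dual displacement interpolations}, in which every particle follows a primal or a dual line. They are presented as geodesics in \cite[Theorem 4.11]{KRW}. The proof there shows that the velocity field of the particles satisfies $\partial_t v + \nabla_v v = 0$. However, this field generally stops being a gradient as soon as $t > 0$ (Proposition \ref{prop:comparison}), whereas the parallel transport equation is formulated for gradients. One symptom is that these interpolations are not invariant under time reversal \cite[Remark 4.12]{KRW}, although \eqref{eqn:geodesic} is.

Our answer has two parts, summarized in Table \ref{tab:summary}. First, {\it there is no exponential map}. If $d = \dim \M \geq 2$ and the generator is not quadratic, then from any initial density only a meagre set of smooth initial velocities launches a geodesic. This statement is local, so it does not depend on boundary or decay conditions. Second, {\it there is a logarithm}. On a closed manifold, such as the torus with a periodic Hessian metric, the two-point problem is well posed for nearby endpoints. Both results hold for every torsion-free connection other than the Levi-Civita connection $\LC$.

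\begin{table}[t!]
\begin{tabular}{|l|c|c|} \hline
 & {\bf Lift of $\LC$} & {\bf Lift of $\nabla \neq \LC$, $d \geq 2$} \\ \hline
Particle acceleration & zero & measure preserving field \\ \hline
Equation for $\log \rho$ & ODE along paths & Kolmogorov type \\ \hline
Displacement interpolations & geodesics & generically not geodesics \\ \hline
Admissible initial velocities & all & a meagre set \\ \hline
Nearby endpoints ($\M$ closed) & joined & joined \\ \hline
\end{tabular}
\caption{\footnotesize The geodesic problem in the Riemannian and non-Riemannian cases. The third row refers to Bregman manifolds.} \label{tab:summary}
\end{table}

\subsection{Outline}
In Section \ref{sec:equation} we identify the type of \eqref{eqn:geodesic} and compare its solutions with displacement interpolations. In Section \ref{sec:two.point} we solve the two-point problem (Theorem \ref{thm:two.point}) and prove convexity of the internal energies (Proposition \ref{prop:convexity}). In Section \ref{sec:IVP} we prove generic non-existence (Theorem \ref{thm:nonexistence}) and deduce a characterization of the Levi-Civita connection (Corollary \ref{cor:rigidity}). Section \ref{sec:conclusion} lists what remains open. The two technical steps behind Theorem \ref{thm:nonexistence} are carried out in Appendices \ref{sec:smoothing} and \ref{sec:brackets}.

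\subsection{Related literature}
The closest work is \cite{KRW}, which extends Lott's treatment \cite{L08} of the Levi-Civita case. Dello Schiavo and Pinamonti \cite{DP26} lift arbitrary connections to the larger bundle of all vector fields, where no projection takes place. The phenomena found here are caused by the projection. Other connections on spaces of densities include the $\alpha$-connections of Otto's metric, whose torsion is computed in \cite{AS25}, and the Amari-Chentsov connections, whose geodesics are studied in \cite{LM12}. We know of no earlier existence or non-existence theorem for \eqref{eqn:geodesic} when $d \geq 2$ and $\nabla \neq \LC$, apart from the assertion of \cite{KRW} discussed above.

A similar contrast between the two problems occurs, for a different equation, in the space of K\"ahler potentials \cite{CFH20, RZ17}. The use of Baire's theorem to prove non-existence goes back to Lewy \cite{L57}. That interior regularity can obstruct a nonlinear Cauchy problem is known from vortex sheets \cite{Le02}. Our subelliptic estimate is a frequency-localized version of Kohn's proof \cite{K73} of H\"ormander's theorem \cite{H67}, and our treatment of the two-point problem is in the spirit of the energy method of Kohn and Nirenberg \cite{KN67}.

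\medskip
\noindent
{\it Notations.} We write $D$ for derivatives in coordinates, $\dd$ for the exterior derivative, and $\flat, \sharp$ for the musical isomorphisms. Vector fields act on functions as derivations, and repeated indices are summed. Given a smooth positive measure $\mu_0 = \rho_0 \dd\vol$, we put $\divg_0 Z := \rho_0^{-1}\divg(\rho_0 Z)$. The norm of the Sobolev space $H^s$ is $\|\cdot\|_s$, and $L^pH^s$ means $L^p$ in time with values in $H^s$.

\section{The geodesic equation} \label{sec:equation}
In this section we fix the setting and derive the equation on which the paper rests.

\subsection{Definition and structure}
Let $(\M, g)$ be a connected Riemannian manifold of dimension $d$ without boundary, and let $\nabla$ be a torsion-free connection. Both $g$ and $\nabla$ are smooth. The difference $K := \nabla - \LC$ is a symmetric bilinear map on each tangent space.

\begin{example}[Bregman manifolds] \label{eg:Bregman}
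Let $\Omega$ be a smooth function with positive definite Hessian on an open convex set $\X \subset \R^d$. Take $\M = \X$ and $g = D^2\Omega$. The {\it primal connection} is the flat connection of $\X$, and for it
\[
g(K(a, b), c) = -\tfrac12 D^3\Omega(a, b, c).
\]
The {\it dual connection} is $\LC - K$. Both differ from $\LC$ exactly where $D^3\Omega \neq 0$. If $\X = \R^d$ and $D^2\Omega$ is $\mathbb{Z}^d$-periodic, the metric and both connections descend to the torus. We call the result a {\it periodic Bregman manifold}.
\end{example}

\begin{definition}[Geodesics and local solutions]
Let $k \geq 2$. A {\it geodesic} of class $C^k$ is a $C^k$ solution $(\rho, v)$ of \eqref{eqn:geodesic} on $[0, \tau] \times \M$ such that each $\rho_t$ is a positive probability density. We write $\mu_t = \rho_t \dd\vol$. A {\it local solution} on $[0, \tau] \times U$, with $U \subset \M$ open, is a pair $(\rho, v)$ with $\rho > 0$ that satisfies the first two equations of \eqref{eqn:geodesic} and $\dd v_t^\flat = 0$.
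\end{definition}

We denote the material derivative and the acceleration of the particles by
\[
T := \partial_t + v, \qquad N := \partial_t v + \nabla_v v.
\]
We also set $Q(v) := \divg_0(\nabla_v v) - v(\divg_0 v)$. The second derivatives of $v$ cancel in this expression. Thus $Q$ is a quadratic form in $(v, Dv)$ with smooth coefficients.

\begin{lemma}[Structure of the geodesic equation] \label{lem:structure}
Let $(\rho, v)$ be a local solution of class $C^2$, and put $r := \log(\rho/\rho_0)$ and $q := -\divg_0 v$. Then
\begin{align}
Tr &= q, & Tq &= Nr + Q(v), \label{eqn:Kolmogorov} \\
\divg_0 N &= -Nr, & \dd N^\flat &= \dd\big(K(v, v)^\flat\big). \label{eqn:div.curl}
\end{align}
\end{lemma}
\begin{proof}
The two identities on the left restate the first two equations of \eqref{eqn:geodesic}. Next,
\begin{equation} \label{eqn:Tq}
-T(\divg_0 v) = -\divg_0(\partial_t v + \nabla_v v) + Q(v),
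\end{equation}
and the right side equals $Nr + Q(v)$. Finally, $\dd v^\flat = 0$ implies $\LC_v v = \frac12 \grad |v|^2$. Hence $N^\flat - K(v, v)^\flat$ is closed.
\end{proof}

The lemma says that
\[
T^2 r - Nr = Q(v).
\]
For the Levi-Civita connection $N$ vanishes along geodesics, and the left side is an ordinary derivative along the particle paths. For other connections \eqref{eqn:div.curl} forces $N \neq 0$. The left side is then a heat operator in which $t$ is the {\it space} variable and the flow of $N$ supplies the time. The model equation $\partial_t^2 r = \partial r/\partial x^1$ suggests what to expect: one may prescribe $r$ at $t = 0$ and $t = 1$, but not both $r$ and $\partial_t r$ at $t = 0$.

\subsection{Comparison with displacement interpolations}
Consider the primal connection of a Bregman manifold; the dual case is the same in dual coordinates. Let $\phi \in C_c^\infty(\X)$ and $v_0 = \grad\phi$. For small $t$, the primal displacement interpolation with initial velocity $v_0$ is
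\begin{equation} \label{eqn:displacement}
\tilde\mu_t = (\mathrm{Id} + t v_0)_{\#}\mu_0,
\end{equation}
see \cite[Definition 3.1 and Lemma 4.2]{KRW}. Its particle velocity $\tilde v_t$ is defined by $\tilde v_t(x + tv_0(x)) = v_0(x)$.

\begin{proposition}[Departure from displacement interpolation] \label{prop:comparison} { \ }
\begin{itemize}
\item[(i)] We have $\dd \tilde v_t^\flat = -t\, \dd\big(K(v_0, v_0)^\flat\big) + O(t^2)$.
\item[(ii)] If $(\mu_t)$ is a $C^2$ geodesic with initial data $(\mu_0, v_0)$, then for $f \in C_c^\infty(\X)$,
\[
\int f \,\dd\mu_t - \int f \,\dd\tilde\mu_t = \frac{t^3}{3} \int D^2 f\big(v_0, N|_{t=0}\big) \,\dd\mu_0 + o(t^3).
\]
\end{itemize}
\end{proposition}
\begin{proof}
At $t = 0$ we have $\partial_t \tilde v = -\nabla_{v_0} v_0 = -\frac12\grad|v_0|^2 - K(v_0, v_0)$, which gives (i). For (ii), note that $Tv = N$ in primal coordinates and that $\int Nf \,\dd\mu_t = 0$. The first three derivatives of $\int f \,\dd\mu_t$ are therefore the $\mu_t$-integrals of
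\[
vf, \qquad D^2f(v, v), \qquad D^3f(v, v, v) + 2D^2f(v, N).
\]
Compare with the Taylor expansion of $f(x + tv_0(x))$.
\end{proof}

So displacement interpolations have the correct initial acceleration, but the projection changes the third derivative.

\section{The two-point problem} \label{sec:two.point}
In this section $\M$ is closed, $\mu_0 \in \cP^\infty(\M)$ is fixed, and $t \in [0, 1]$. The following theorem defines the logarithm $\log_{\mu_0}\mu_1 := v_0$ for $\mu_1$ near $\mu_0$.

\begin{theorem}[Existence and uniqueness between nearby densities] \label{thm:two.point}
Let $k \geq 2$ and let $m > k + 1 + d/2$ be an even integer. There are $\epsilon, C > 0$ with the following property. If $\mu_1 = e^h\mu_0 \in \cP^\infty(\M)$ and $\|h\|_{m+1} \leq \epsilon^2$, then there is exactly one geodesic from $\mu_0$ to $\mu_1$ satisfying
\begin{equation} \label{eqn:ball}
\|r\|_{L^\infty H^m} + \|v\|_{L^2H^{m+1}} \leq \epsilon.
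\end{equation}
It is of class $C^k$. The geodesics belonging to two such functions $h, h'$ satisfy
\[
\|r - r'\|_{L^\infty H^0} + \|v - v'\|_{L^2H^1} \leq C\|h - h'\|_1.
\]
\end{theorem}

\subsection{A linear estimate}
Let $L := \divg_0\grad$. For even $s$ we use on $H^s$ the inner product
\[
\langle a, b\rangle_s := \int (1 - L)^{s/2}a \; (1 - L)^{s/2}b \,\dd\mu_0.
\]
For a vector field $Z$ and $s \in \{0, m\}$ we have
\begin{equation} \label{eqn:skew}
|\langle Za, b\rangle_s + \langle a, Zb\rangle_s| \leq C\|Z\|_m\|a\|_s\|b\|_s.
\end{equation}
Indeed, for $s = 0$ this is integration by parts. For $s = m$ it follows from the case $s = 0$ and the bound $\|[(1 - L)^{m/2}, Z]a\|_0 \leq C\|Z\|_m\|a\|_m$, which holds because $H^{m-1}$ is an algebra.

In the next lemma $v$ and $N$ are unrelated vector fields, and $T = \partial_t + v$.

\begin{lemma}[Linear two-point problem] \label{lem:linear}
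Suppose that $\eta := \|v\|_{L^2H^m} + \|N\|_{L^1H^m}$ is sufficiently small. Consider the problem
\begin{equation} \label{eqn:linear}
Tu = w + f, \qquad Tw = Nu + F, \qquad u(0) = u(1) = 0,
\end{equation}
and the estimate
\begin{equation} \label{eqn:linear.estimate}
\|u\|_{L^\infty H^s} + \|w\|_{L^2H^s} \leq C\big(\|f\|_{L^2H^s} + \|F\|_{L^1H^s}\big).
\end{equation}
Every solution $(u, w) \in L^\infty H^m \times L^2H^m$ satisfies \eqref{eqn:linear.estimate} with $s = 0$. If $f \in L^2H^m$ and $F \in L^1H^m$, then there is a unique solution in this space, and it satisfies \eqref{eqn:linear.estimate} with $s = m$.
\end{lemma}
\begin{proof}
Let $U$ and $W$ be the two terms on the left of \eqref{eqn:linear.estimate}, and let $R$ be the bracket on the right. We first argue a priori. Differentiating $\|u\|_s^2$ and using \eqref{eqn:skew} gives $U \leq W + R + C\eta U$, so $U \leq 2(W + R)$. Next,
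\[
\frac{\dd}{\dd t}\langle u, w\rangle_s = \|w\|_s^2 + \langle f, w\rangle_s + \langle u, F\rangle_s + \langle u, Nu\rangle_s - \big(\langle vu, w\rangle_s + \langle u, vw\rangle_s\big).
\]
The left side has integral zero over $[0, 1]$. By \eqref{eqn:skew},
\[
W^2 \leq R(W + U) + C\eta\,(U^2 + UW).
\]
For small $\eta$ the two inequalities give \eqref{eqn:linear.estimate}. When $s = 0$ the computation is legitimate for every solution in the stated space. This also proves uniqueness.

For existence, project \eqref{eqn:linear} onto the span of finitely many eigenfunctions of $L$. The projection is orthogonal for $\langle\cdot,\cdot\rangle_m$, so the estimate with $s = m$ holds for the projected system. That system is a linear ODE. Its affine map $w(0) \mapsto u(1)$, with $u(0) = 0$, is injective by the estimate, hence bijective. So the projected problems have uniformly bounded solutions. Their derivatives $\partial_t u$ are bounded in $L^2H^{m-1}$, so a weak limit solves \eqref{eqn:linear}, including the boundary conditions.
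\end{proof}

\subsection{The nonlinear problem}

\begin{proof}[Proof of Theorem \ref{thm:two.point}]
{\it Step 1: the acceleration.} Let $\Pi_0 := \grad L^{-1}\divg_0$. This is the $L^2(\mu_0)$-projection onto gradients, and it is bounded on every $H^s$. A vector field $N$ differs from $K(v, v)$ by a gradient and satisfies $\divg_0(e^rN) = 0$ if and only if
\[
N + \Pi_0\big((e^r - 1)N\big) = (I - \Pi_0)K(v, v).
\]
When $\|r\|_m$ is small, a Neumann series gives a unique solution $N(r, v)$. It is a smooth function of $(r, v)$ in $H^s$ for integers $d/2 < s \leq m$. With $a := \|v\|_{m+1} + \|v'\|_{m+1}$ we have
\begin{equation} \label{eqn:NQ}
\begin{split}
\|N(r, v)\|_m + \|Q(v)\|_m &\leq C\|v\|_{m+1}^2, \\
\|N(r, v) - N(r', v')\|_0 + \|Q(v) - Q(v')\|_0 &\leq Ca\|v - v'\|_1 + Ca^2\|r - r'\|_0.
\end{split}
\end{equation}

{\it Step 2: a contraction.} Let $\mathcal{B}$ be the set of pairs $(r, v)$ that satisfy \eqref{eqn:ball} and for which $v_t$ is a gradient. By weak compactness it is complete for the distance
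\[
\delta := \|r - r'\|_{L^\infty H^0} + \|v - v'\|_{L^2H^1}.
\]
Given $(r, v) \in \mathcal{B}$, put $N = N(r, v)$ and solve
\[
T\hat r = \hat q, \qquad T\hat q = N\hat r + Q(v), \qquad \hat r(0) = 0, \quad \hat r(1) = h.
\]
This is \eqref{eqn:linear} for $u = \hat r - th$ and $w = \hat q$, with $f = -h - t\,vh$ and $F = Q(v) + t\,Nh$. Then define
\[
c(t) := \int \hat q \,\dd\mu_0, \qquad \hat v := -\grad L^{-1}(\hat q - c).
\]
By Lemma \ref{lem:linear} and \eqref{eqn:NQ},
\[
\|\hat r\|_{L^\infty H^m} + \|\hat q\|_{L^2H^m} + \|\hat v\|_{L^2H^{m+1}} \leq C\epsilon^2.
\]
Thus $(r, v) \mapsto (\hat r, \hat v)$ maps $\mathcal{B}$ to itself when $\epsilon$ is small.

For two elements of $\mathcal{B}$, the pair $(\hat r - \hat r', \hat q - \hat q')$ solves \eqref{eqn:linear} with
\[
f = -(v - v')\hat r', \qquad F = (N - N')\hat r' - (v - v')\hat q' + Q(v) - Q(v').
\]
Since $H^m \subset C^1$, we have $\|f\|_{L^2H^0} + \|F\|_{L^1H^0} \leq C\epsilon\delta$. By \eqref{eqn:linear.estimate} with $s = 0$, the map is a contraction for small $\epsilon$. If the two endpoints differ, we subtract $t(h - h')$ from $\hat r - \hat r'$, which adds $C\|h - h'\|_1$ to the estimate. This gives the Lipschitz bound for the fixed points. By Lemma \ref{lem:structure}, every geodesic from $\mu_0$ to $\mu_1$ that satisfies \eqref{eqn:ball} is a fixed point. This proves uniqueness.

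{\it Step 3: the fixed point is a geodesic.} At the fixed point $\hat q = c - \divg_0 v$. Since $\partial_t\hat q \in L^1H^{m-1}$, the function $c$ is absolutely continuous and $\partial_t v \in L^1H^m$. Combining the equation for $\hat q$ with \eqref{eqn:Tq} and $Nr = -\divg_0 N$ gives
\[
\divg_0(\partial_t v + \nabla_v v - N) = c'(t).
\]
Integration over $\M$ shows that $c' = 0$. The field in brackets is a gradient with zero divergence, so it vanishes. Moreover, $Tr = c - \divg_0 v$ gives
\[
\frac{\dd}{\dd t}\int e^r \dd\mu_0 = c\int e^r \dd\mu_0.
\]
Both endpoints have mass one, so $c = 0$. Hence $\rho = e^r\rho_0$ and $v$ solve \eqref{eqn:geodesic}.

Finally, $(r, v)$ is continuous in time with values in $H^{m-1}$, and
\[
\partial_t(r, v) = \big(-\divg_0 v - vr, \; N(r, v) - \nabla_v v\big).
\]
The right side is a smooth map from $H^s$ to $H^{s-1}$ for $d/2 + 1 < s \leq m$. By induction $(r, v) \in C^j([0, 1]; H^{m-1-j})$ for $j \leq k$. Sobolev embedding shows that the geodesic is $C^k$.
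\end{proof}

\subsection{Convexity of internal energies}
Although their particles accelerate, geodesics retain McCann's convexity \cite{M97}.

\begin{proposition}[Geodesic convexity] \label{prop:convexity}
Let $(\mu_t)$ be a $C^2$ primal geodesic on a periodic Bregman manifold, and let $\varrho_t$ be its Lebesgue density. If $\Psi \in C^2(0, \infty)$ is convex and non-increasing, then $t \mapsto \int \Psi(\varrho_t^{-1/d}) \,\dd\mu_t$ is convex. In particular the entropy $\int \varrho_t\log\varrho_t \,\dd x$ is convex, and $\max\varrho_t \leq \max(\max\varrho_0, \max\varrho_1)$.
\end{proposition}
\begin{proof}
Lemma \ref{lem:structure} holds for any fixed smooth reference measure. For Lebesgue measure it gives $T\log\varrho = -\tr Dv$ and $(T^2 - N)\log\varrho = \tr\big((Dv)^2\big)$. Differentiating $D^2\Omega\, v = D\phi$ shows that $D^2\Omega\, Dv$ is symmetric. So $Dv$ has real eigenvalues, and $\tr\big((Dv)^2\big) \geq (\tr Dv)^2/d$. It follows that $J := \varrho^{-1/d}$ satisfies $(T^2 - N)J \leq 0$. Since $N$ preserves $\mu_t$,
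\[
\frac{\dd^2}{\dd t^2}\int\Psi(J)\,\dd\mu_t = \int \Big(\Psi''(J)(TJ)^2 + \Psi'(J)(T^2 - N)J\Big)\dd\mu_t \geq 0.
\]
For the last two claims take $\Psi(J) = -d\log J$, and $\Psi(J) = J^{-p}$ with $p \to \infty$.
\end{proof}

\section{The initial value problem} \label{sec:IVP}
In this section $\M$ need not be compact. We fix a smooth positive density $\rho_0$ and a closed set $A \subset \M$, possibly $\M$ itself. Let $\cF$ be the Fr\'echet space of smooth functions supported in $A$, and let $\M_K$ be the set of interior points of $A$ at which $K \neq 0$.

\begin{theorem}[Generic non-existence] \label{thm:nonexistence}
Let $d \geq 2$. There is a meagre set $\cE \subset \cF$ with the following property. If $\phi \in \cF \setminus \cE$, then for no $\tau > 0$ and no non-empty open set $U \subset \M_K$ is there a local solution of class $C^{2d+2}$ on $[0, \tau] \times U$ with initial data $(\rho_0, \grad\phi)$.
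\end{theorem}

The hypothesis $d \geq 2$ is needed: on an interval every $1$-form is closed, so displacement interpolations are local solutions.

\begin{corollary}[Rigidity of the Levi-Civita connection] \label{cor:rigidity}
Let $d \geq 2$ and $\mu_0 \in \cP^\infty(\M)$. The following are equivalent:
\begin{itemize}
\item[(i)] for every $\phi \in C_c^\infty(\M)$, some smooth geodesic starts from $\mu_0$ with velocity $\grad\phi$;
\item[(ii)] $\nabla = \LC$.
\end{itemize}
On a Bregman manifold, (i) holds for the primal or the dual connection if and only if $\Omega$ is quadratic. If $A$ is compact and $D^3\Omega \neq 0$ at an interior point of $A$, then for generic $\phi \in \cF$ the interpolation \eqref{eqn:displacement} is not a geodesic on any interval $[0, \tau]$.
\end{corollary}
\begin{proof}
If $\nabla = \LC$, then $(\exp t\grad\phi)_{\#}\mu_0$ is a smooth geodesic for small $t$; see \cite{L08}. The converse follows from Theorem \ref{thm:nonexistence} and Baire's theorem. For the last claim, the density of $\tilde\mu_t$ is smooth and equals $\rho_0$ outside $A$. Hence the $L^2(\tilde\mu_t)$-projection of $\tilde v_t$ onto the tangent space depends smoothly on $t$, and it is smooth in $(t, x)$ by elliptic regularity. If \eqref{eqn:displacement} were a geodesic, it would therefore be a smooth one.
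\end{proof}

\subsection{The bracket condition}
For a local solution of class $C^{2d+2}$, define vector fields on $\M$ by
\[
N_0 := N, \qquad N_{j+1} := [T, N_j] = \partial_tN_j + [v, N_j], \qquad n_j := N_j|_{t=0}.
\]
H\"ormander's condition for the operator $T^2 - N$ holds wherever the $N_j$ span the tangent space. We sort the solutions according to how many of the even ones are independent. Put $W_0 := 1$, $W_{d+1} := 0$, and
\[
W_\kappa := n_0 \wedge n_2 \wedge \cdots \wedge n_{2\kappa - 2}, \qquad 1 \leq \kappa \leq d.
\]
Let $B$ be a coordinate ball whose closure is a compact subset of its chart and of $\M_K$. For integers $\nu \geq 1$ and $0 \leq \kappa \leq d$, let $\cE(B, \nu, \kappa)$ be the set of $\phi \in \cF$ for which there is a local solution on $[0, 1/\nu] \times B$ with initial data $(\rho_0, \grad\phi)$ such that
\begin{equation} \label{eqn:class}
\|(r, v)\|_{C^{2d+2}} \leq \nu, \qquad |W_\kappa| \geq 1/\nu \ \text{ on } B, \qquad W_{\kappa+1} = 0 \ \text{ on } B.
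\end{equation}

When $\kappa = d$, the condition $r(0) = 0$ acts as a Dirichlet condition for a hypoelliptic equation. A bound on finitely many derivatives then controls all of them.

\begin{proposition}[Smoothing of the initial velocity] \label{prop:smoothing}
There is a ball $B' \subset B$ such that the set $\{\grad\phi : \phi \in \cE(B, \nu, d)\}$ is bounded in $H^s(B')$ for every $s$.
\end{proposition}

When $\kappa < d$, the identity $W_{\kappa+1} = 0$ is destroyed by small oscillations of the data.

\begin{proposition}[Genericity of the bracket condition] \label{prop:brackets}
If $d \geq 2$ and $0 \leq \kappa < d$, then $\cE(B, \nu, \kappa)$ is nowhere dense in $\cF$.
\end{proposition}

These propositions are proved in Appendices \ref{sec:smoothing} and \ref{sec:brackets}. We use the following family of oscillations. Let $\Xi := \{1, \ldots, 5\}^d$, and let $\zeta \in \cF$ be a cutoff that is compactly supported in the chart and equal to one on $B$. Set
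\begin{equation} \label{eqn:oscillation}
\psi_{m, \lambda}(x) := \lambda^{-m-1}\zeta(x)\sum_{\xi \in \Xi}\sin(\lambda\,\xi\cdot x).
\end{equation}
As $\lambda \to \infty$, these functions tend to zero in $C^m$. So if $\mathcal{O} \subset \cF$ is open and $\phi \in \mathcal{O}$, then for every large $m$ we have $\phi + \psi_{m, \lambda} \in \mathcal{O}$ for all large $\lambda$.

\begin{proof}[Proof of Theorem \ref{thm:nonexistence}]
Let $\cE$ be the union of the sets $\cE(B, \nu, \kappa)$, where $B$ runs through a countable base of $\M_K$. Suppose that $\phi$ admits a local solution on $[0, \tau] \times U$. Take the largest $\kappa \leq d$ such that $W_\kappa$ does not vanish identically on $U$. Then \eqref{eqn:class} holds for some $B \subset U$ and some $\nu$, so $\phi \in \cE$.

It remains to see that each $\cE(B, \nu, \kappa)$ is nowhere dense. For $\kappa < d$ this is Proposition \ref{prop:brackets}. For $\kappa = d$, the bounds of Proposition \ref{prop:smoothing} extend to the closure of the set. The fields $\grad(\phi + \psi_{m, \lambda})$ are unbounded in $H^{m+1}(B')$ as $\lambda \to \infty$, so this closure contains no open set.
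\end{proof}

\section{Conclusion and future directions} \label{sec:conclusion}
In dimension at least two, geodesics of the Bregman-Wasserstein connections must be specified by their endpoints and not by their initial velocities, unless the generator is quadratic. Our non-existence theorem covers all such Bregman manifolds. Our existence theorem is more limited, and we leave the following questions open.
\begin{itemize}
\item {\it Distant endpoints and non-compact manifolds.} Theorem \ref{thm:two.point} requires a closed manifold and nearby endpoints. Proposition \ref{prop:convexity} supplies bounds that need no smallness, and may be a starting point for a theory of weak geodesics.
\item {\it Smoothness.} The neighborhood in Theorem \ref{thm:two.point} depends on $k$. We do not know whether the geodesic between nearby smooth endpoints is always $C^\infty$.
\item {\it The range of the logarithm.} The model equation of Section \ref{sec:equation} suggests that admissible initial velocities are governed by Gevrey regularity of order two in the direction of $N$. We have not proved such a description.
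\end{itemize}

\appendix

\section{Smoothing of the initial velocity} \label{sec:smoothing}
In this appendix we prove Proposition \ref{prop:smoothing}. We work in coordinates. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2([0, \tau] \times \R^d)$, and $\divg$ is the Euclidean divergence.

\begin{lemma}[Subelliptic estimate at a fixed frequency] \label{lem:subelliptic}
Let $v, N$ be vector fields on $[0, \tau] \times \R^d$, and define $T$ and $N_j$ as in Section \ref{sec:IVP}. Suppose that $v, N_0, \ldots, N_J$ are bounded in $C^1$. Let $u, w \in C^1([0, \tau]; H^2)$ satisfy
\[
Tu = w + f, \qquad Tw = Nu + F, \qquad u(0) = u(\tau) = 0.
\]
Suppose that the spatial Fourier transform of $u$ is supported in $\{|\xi| \leq \lambda\}$, where $\lambda \geq 1$. Put $R := \|u\| + \|w\| + \|f\| + \|F\|$. Then
\begin{align}
\|w\|^2 &\leq C(\|u\| + \|f\|)R, \label{eqn:energy} \\
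\|N_ju\| &\leq C\lambda^{1 - 2^{-j-1}}R, \qquad 0 \leq j \leq J, \label{eqn:subelliptic}
\end{align}
where $C$ depends only on $d$, $J$ and the $C^1$ bounds.
\end{lemma}
\begin{proof}
Integration by parts gives $\langle Tu, w\rangle = -\langle u, (T + \divg v)w\rangle$ and $|\langle u, Nu\rangle| \leq C\|u\|^2$. Substituting the equations yields \eqref{eqn:energy}.

We have $\|Du\| \leq \lambda R$ and $\|Tu\| \leq R$. We claim that also $\|DTu\| \leq C\lambda R$. Let $v_\lambda$ be a smooth truncation of $v$ to frequencies at most $\lambda$. Then $|v - v_\lambda| \leq C/\lambda$ and $|D(v - v_\lambda)| \leq C$. So $e := (v - v_\lambda)\cdot Du$ satisfies $\|e\| \leq CR$ and $\|De\| \leq C\lambda R$. The function $Tu - e$ has frequencies at most $2\lambda$, and the claim follows. Since $TN_j = N_jT + N_{j+1}$, we obtain
\[
\|N_ju\| + \|N_jTu\| + \|TN_ju\| \leq C\lambda R, \qquad 0 \leq j \leq J.
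\]

The functions $N_ju$ vanish at $t = 0$ and $t = \tau$, so we may integrate by parts in $T$. First,
\[
\|N_0u\|^2 = \langle Tw - F, N_0u\rangle = -\langle w, (T + \divg v)N_0u\rangle - \langle F, N_0u\rangle \leq C\lambda R^2.
\]
Next, for $j < J$,
\[
\|N_{j+1}u\|^2 = \langle TN_ju, N_{j+1}u\rangle - \langle N_jTu, N_{j+1}u\rangle.
\]
Moving $T$ to the other factor bounds the first term by $C\lambda R\|N_ju\|$. In the second term we integrate by parts in $N_j$, commute $N_j$ with $N_{j+1}$, and integrate by parts in $N_{j+1}$. This gives
\[
\langle N_jTu, N_{j+1}u\rangle = \langle N_{j+1}Tu, N_ju\rangle + O(\|Tu\|\,\|Du\|).
\]
Hence $\|N_{j+1}u\|^2 \leq C\lambda R\|N_ju\| + C\lambda R^2$, and \eqref{eqn:subelliptic} follows by induction.
\end{proof}

Let $\Delta_k$, $k \geq -1$, be the inhomogeneous Littlewood-Paley blocks on $\R^d$. For $s > 0$, functions $a, b$ and a vector field $Z$, we use the estimates
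\begin{equation} \label{eqn:tame}
\begin{split}
\|ab\|_s &\leq C\big(\|a\|_{L^\infty}\|b\|_s + \|b\|_{L^\infty}\|a\|_s\big), \\
\Big(\sum_k 4^{ks}\big\|[Z\cdot D, \Delta_k]a\big\|_0^2\Big)^{1/2} &\leq C\big(\|DZ\|_{L^\infty}\|a\|_s + \|Da\|_{L^\infty}\|Z\|_s\big),
\end{split}
\end{equation}
see \cite[Corollary 2.86 and Lemma 2.100]{BCD11}. We also use the interior estimates for the operator $Z \mapsto (\divg_0 Z, \dd Z^\flat)$, which has smooth coefficients and injective symbol. For $B_1 \Subset B_2 \subset B$ and $s \geq 1$,
\begin{equation} \label{eqn:elliptic}
\|Z\|_{H^s(B_1)} \leq C\big(\|\divg_0 Z\|_{H^{s-1}(B_2)} + \|\dd Z^\flat\|_{H^{s-1}(B_2)} + \|Z\|_{L^2(B_2)}\big).
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:smoothing}]
All constants and domains below are uniform over the solutions that satisfy \eqref{eqn:class} with $\kappa = d$. Put $J := 2d - 2$ and $\gamma := 2^{-J-1}$. The functions $r, q$ and the fields $v, N_0, \ldots, N_J$ are bounded in $C^2$. By the lower bound on $W_d$, there is $\tau_* > 0$ such that, for every function $a$,
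\begin{equation} \label{eqn:span}
|Da| \leq C\sum_{j=0}^J|N_ja| \qquad \text{on } [0, \tau_*] \times B.
\end{equation}
Fix a concentric ball $B' \Subset B$. By a {\it cylinder} we mean a set $[0, \tau] \times B''$ with $\tau_*/2 < \tau \leq \tau_*$ and $B' \Subset B'' \subset B$. Consider the statement
\begin{center}
$\mathrm{H}(s)$: on some cylinder, $r, q, N$ are bounded in $L^2H^s$ and $v$ in $L^2H^{s+1}$.
\end{center}
Clearly $\mathrm{H}(1)$ holds. We show that $\mathrm{H}(s)$ implies $\mathrm{H}(s + \gamma/2)$ for $s \geq 1$.

{\it Step 1: the gain for $r$.} Let $\mathrm{H}(s)$ hold on $[0, \tau] \times B''$. Let $\chi$ be a cutoff supported in $[0, \tau) \times B''$ and equal to one on a smaller cylinder. Choose $\chi_1 \in C_c^\infty(B'')$ equal to one on a neighborhood $V$ of the spatial support of $\chi$. In the operators $T$ and $N_j$ we replace $v, N$ by $\chi_1v, \chi_1N$. These are defined on all of $\R^d$, and nothing changes on $V$.

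Put $u := \chi r$, $w := \chi q$, $u_k := \Delta_ku$ and $w_k := \Delta_kw$. Since $r(0) = 0$, the function $u_k$ vanishes at $t = 0$ and $t = \tau$. By \eqref{eqn:Kolmogorov}, the pair $(u_k, w_k)$ satisfies the equations of Lemma \ref{lem:subelliptic} with
\begin{align*}
f_k &= \Delta_k\big((T\chi)r\big) + [v\cdot D, \Delta_k]u, \\
F_k &= \Delta_k\big(\chi Q(v) + (T\chi)q - (N\chi)r\big) + [v\cdot D, \Delta_k]w - [N\cdot D, \Delta_k]u.
\end{align*}
Let $R_k := \|u_k\| + \|w_k\| + \|f_k\| + \|F_k\|$. By $\mathrm{H}(s)$, \eqref{eqn:tame} and the $C^2$ bounds, we have $\sum_k 4^{ks}R_k^2 \leq C$.

On $[0, \tau] \times V$, \eqref{eqn:subelliptic} and \eqref{eqn:span} bound the $L^2$ norm of $Du_k$ by $C2^{k(1 - \gamma)}R_k$. The complement of $V$ lies at positive distance from the support of $u$. There the $L^2$ norm of $Du_k$ is $O(2^{-kp})$ for every $p$, by the decay of the kernel of $\Delta_k$. Since $\|u_k\| \leq C2^{-k}\|Du_k\|$ for $k \geq 0$, we conclude that $u$ is bounded in $L^2H^{s+\gamma}$.

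{\it Step 2: the gain for $q$.} Repeat the construction on a smaller cylinder, where $r$ is bounded in $L^2H^{s+\gamma}$. As $v$ is bounded in $L^2H^{s+1}$, \eqref{eqn:tame} now gives
\[
\sum_k 4^{k(s+\gamma)}\big(\|u_k\|^2 + \|f_k\|^2\big) \leq C.
\]
By \eqref{eqn:energy} and the Cauchy-Schwarz inequality, $w$ is bounded in $L^2H^{s'}$, where $s' := s + \gamma/2$.

{\it Step 3: the gain for $v$ and $N$.} We keep shrinking the cylinder. Since $\divg_0 v = -q$ and $\dd v^\flat = 0$, \eqref{eqn:elliptic} bounds $v$ in $L^2H^{s'+1}$. By \eqref{eqn:tame}, the right sides $N\cdot Dr$ and $\dd(K(v, v)^\flat)$ of \eqref{eqn:div.curl} are bounded in $L^2H^{s'-1}$. So \eqref{eqn:elliptic} bounds $N$ in $L^2H^{s'}$. This proves $\mathrm{H}(s')$.

Thus $\mathrm{H}(s)$ holds for all $s$. On $[0, \tau_*/2] \times B'$, both $v$ and $\partial_tv = N - \nabla_vv$ are then bounded in $L^2H^s$. Therefore $v_0$ is bounded in $H^s(B')$.
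\end{proof}

\section{Genericity of the bracket condition} \label{sec:brackets}
In this appendix we prove Proposition \ref{prop:brackets}. We work in the coordinates of $B$, and $p$ denotes its center.

\subsection{The case $\kappa = 0$}
Here $n_0 = 0$ on $B$. By \eqref{eqn:div.curl}, $\phi$ lies in the zero set of the continuous quadratic map
\[
\phi \mapsto \dd\big(K(\grad\phi, \grad\phi)^\flat\big)(p).
\]
It suffices to show that this map is not identically zero. Let $a = \grad\phi(p)$, which can be any vector. Adding $\frac12\zeta(x)(\xi\cdot(x - p))^2$ to $\phi$ changes the value of the map by $2\,\xi \wedge K(a, \xi^\sharp)^\flat$. If this vanished for all $a$ and $\xi$, every non-zero vector would be an eigenvector of $K(a, \cdot)$, and so $K(a, b) = c(a)b$ for some function $c$. Since $K$ is symmetric and $d \geq 2$, this would force $K(p) = 0$. But $p \in \M_K$.

\subsection{The case $1 \leq \kappa < d$}
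Suppose that $\cE(B, \nu, \kappa)$ is dense in a non-empty open set $\mathcal{O}$. For $\phi \in \mathcal{O}$ and $v_0 = \grad\phi$, define the endomorphism
\[
Sz := \LC_zv_0 - K(v_0, z).
\]
By adding a small quadratic function near $p$, we can choose $\phi \in \mathcal{O}$ such that
\begin{equation} \label{eqn:nonconformal}
z \mapsto g(Sz, z) \ \text{ is not a multiple of } g(z, z)
\end{equation}
at $p$, and hence at all points near $p$. Fix a large integer $m \geq 2d + 2$. For large integers $\lambda$, choose $\phi^\lambda \in \cE(B, \nu, \kappa)$ with
\[
\|\phi^\lambda - \phi - \psi_{m, \lambda}\|_{C^{m+1}(\overline{B})} \leq 1/\lambda,
\]
together with local solutions satisfying \eqref{eqn:class}. We will compute the oscillating part of $n_{2\kappa}$ and show that it is incompatible with $W_{\kappa+1} = 0$. The superscript $\lambda$ is mostly omitted.

\medskip
{\it Step 1: Taylor coefficients.} Let $X(t, \cdot)$ be the flow of $v$, and let $n(t) := (DX)^{-1}N(t, X)$ be the pullback of $N$. Then $\partial_t^jn|_{t=0} = n_j$. Write $\Gamma$ for the Christoffel symbols of $\nabla$ and put $P := g(X)\dot X$. The equations of a local solution imply
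\[
\ddot X + \Gamma(X)(\dot X, \dot X) = (n\cdot D)X, \qquad \divg_0 n = 0, \qquad \dd P_b \wedge \dd X^b = 0.
\]
Indeed, the first is the definition of $N$. The second holds because $X$ carries $\mu_0$ to $\mu_t$ and $N$ preserves $\mu_t$. The third is the pullback of $\dd v^\flat = 0$.

Let $X_l$ and $P_l$ be the $l$th time derivatives of $X$ and $P$ at $t = 0$, so that $X_0 = \mathrm{Id}$ and $X_1 = \grad\phi^\lambda$. For $j \leq 2\kappa$ and $l \leq 2\kappa + 2$ we may differentiate to obtain $\divg_0 n_j = 0$ and
\begin{gather}
X_{j+2} + G_j = n_j + \sum_{i=0}^{j-1}\binom{j}{i}(n_i\cdot D)X_{j-i}, \label{eqn:Taylor1} \\
\sum_{i=0}^{l-1}\binom{l-1}{i}\,\dd (P_{l-1-i})_b \wedge \dd X_i^b = 0. \label{eqn:Taylor2}
\end{gather}
Here $G_j$ is a polynomial in $X_1, \ldots, X_{j+1}$, and $P_{l-1} - gX_l$ is a polynomial in $X_1, \ldots, X_{l-1}$. Their coefficients are fixed smooth functions. In particular, \eqref{eqn:Taylor2} expresses $\dd X_l^\flat$ as a polynomial in the $X_i$ and $DX_i$ with $1 \leq i < l$.

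\medskip
{\it Step 2: regularity.} Say that a sequence has {\it loss} $a$ if it is bounded in $H^{m-a}_{\mathrm{loc}}(B)$. We need only $a \leq d$, so $m - a > d/2 + 1$ and products preserve the loss. We claim that
\begin{equation} \label{eqn:loss}
X_l \text{ has loss } \lfloor (l-1)/2\rfloor, \qquad n_j \text{ has loss } \lfloor j/2\rfloor.
\end{equation}
This holds for $X_1$. Assume it for $X_1, \ldots, X_{j+1}$ and $n_0, \ldots, n_{j-1}$. By \eqref{eqn:Taylor2}, $\dd X_l^\flat$ has loss $\lfloor l/2\rfloor$ for $l \leq j + 2$. Now apply $Z \mapsto \dd Z^\flat$ to \eqref{eqn:Taylor1}. The form $\dd\big((n_i\cdot D)X_l\big)^\flat$ equals $(n_i\cdot D)\,\dd X_l^\flat$, computed componentwise, plus an expression bilinear in $(n_i, Dn_i)$ and $(X_l, DX_l)$. Since $l \leq j$ in these terms, $\dd n_j^\flat$ has loss $\lfloor j/2\rfloor + 1$. Also $\divg_0 n_j = 0$, and $n_j$ is uniformly bounded by \eqref{eqn:class}. So \eqref{eqn:elliptic} gives the claim for $n_j$. Then \eqref{eqn:Taylor1} gives it for $X_{j+2}$.

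\medskip
{\it Step 3: amplitudes.} Fix $\xi \in \Xi$ and write $e_\lambda := \exp(-\ii\lambda\,\xi\cdot x)$. If $f^\lambda$ is bounded in $H^s_{\mathrm{loc}}$, with $s \geq 0$ an integer, define its {\it amplitude}
\[
[f]_s := \lim_{\lambda \to \infty}\lambda^se_\lambda f^\lambda
\]
in the sense of distributions. This is a simple form of two-scale convergence. Only finitely many sequences and vectors $\xi$ occur, and we pass to one subsequence along which all limits exist. To see that this is possible, use the identity
\[
\lambda^{s-1}e_\lambda D_af = D_a(\lambda^{s-1}e_\lambda f) + \ii\xi_a\lambda^se_\lambda f.
\]
By induction on $s$, it shows that $\lambda^se_\lambda f^\lambda$ is bounded in distributions. For $s \geq 1$ it also gives
\begin{equation} \label{eqn:rule1}
[f]_{s-1} = 0, \qquad [D_af]_{s-1} = \ii\xi_a[f]_s.
\end{equation}
Consequently $\ii^s[f]_s$ is the weak $L^2_{\mathrm{loc}}$ limit of $e_\lambda\partial^sf^\lambda$, where $\partial := (\xi\cdot D)/(\xi\cdot\xi)$.

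Now let $s > d/2 + 1$, and let $f^\lambda, h^\lambda$ be bounded in $H^s_{\mathrm{loc}}$, with locally uniform limits $\bar f, \bar h$. The sequence $\partial^s(fh) - f\partial^sh - h\partial^sf$ is bounded in $H^1_{\mathrm{loc}}$, because $H^{s-1}_{\mathrm{loc}}$ is an algebra. Hence
\begin{equation} \label{eqn:rule2}
[fh]_s = \bar f\,[h]_s + \bar h\,[f]_s.
\end{equation}
Fixed smooth functions have amplitude zero.

\medskip
{\it Step 4: the amplitude of $n_{2\kappa}$.} For $0 \leq j \leq \kappa$ put
\[
z_j := [X_{2j+1}]_{m-j}, \qquad y_j := [X_{2j+2}]_{m-j}, \qquad \beta := \ii\,\xi\cdot\bar n_0.
\]
By \eqref{eqn:oscillation} we have $z_0 = \frac12\xi^\sharp$, and $X_1 \to v_0$ in $C^1$. We now take amplitudes in \eqref{eqn:Taylor1} and \eqref{eqn:Taylor2}. By \eqref{eqn:rule1} and \eqref{eqn:rule2}, only the factors of maximal loss contribute.

Consider \eqref{eqn:Taylor1} with index $2j - 1$, where $j \geq 1$. The only factors of loss $j$ are $X_{2j+1}$ and $DX_{2j-1}$. So $z_j = \beta z_{j-1}$, that is,
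\[
z_j = \tfrac12\beta^j\xi^\sharp.
\]
In \eqref{eqn:Taylor1} with index $2\kappa$, the factors of loss $\kappa$ are $X_{2\kappa+2}$, $X_{2\kappa+1}$, $n_{2\kappa}$, $DX_{2\kappa}$ and $DX_{2\kappa-1}$. This gives
\begin{equation} \label{eqn:amplitude1}
y_\kappa + 2\Gamma(v_0, z_\kappa) = [n_{2\kappa}]_{m-\kappa} + \beta y_{\kappa-1} + 2\kappa\,\ii(\xi\cdot\bar n_1)\,z_{\kappa-1}.
\end{equation}

Next consider \eqref{eqn:Taylor2} with $l = 2j + 2$. The factors of loss $j + 1$ are $DX_l$ and $DX_{l-1}$. For $l \geq 4$ they occur only in the terms $i = 0, 1, l - 1$, and up to polynomials in $X_1, \ldots, X_{l-2}$ we have
\[
P_{l-1} \equiv gX_l + (l-1)(X_1\cdot Dg)X_{l-1} + (X_{l-1}\cdot Dg)X_1, \qquad P_{l-2} \equiv gX_{l-1}.
\]
Also $P_0 = D\phi^\lambda$. Taking amplitudes gives
\begin{equation} \label{eqn:amplitude2}
\xi \wedge \big(gy_j + (2j + 1)Ez_j + E'z_j\big) = 0,
\end{equation}
where the linear maps $E$ and $E'$, which do not depend on $j$, are
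\[
Ez := (v_0\cdot Dg)z + (Dv_0)^{\top}gz, \qquad E'z := (z\cdot Dg)v_0 - D^2\phi\,z.
\]
For $l = 2$, equation \eqref{eqn:Taylor2} reads $\dd\big(gX_2 + (X_1\cdot Dg)X_1\big) + \dd(P_0)_b \wedge \dd X_1^b = 0$. Applying \eqref{eqn:rule2} to its quadratic terms gives \eqref{eqn:amplitude2} for $j = 0$ as well.

Apply $z \mapsto \xi \wedge gz$ to \eqref{eqn:amplitude1}. The last term vanishes, since $z_{\kappa-1}$ is parallel to $\xi^\sharp$. Substitute \eqref{eqn:amplitude2} for $j = \kappa$ and $j = \kappa - 1$, and use $\beta z_{\kappa-1} = z_\kappa$. The terms containing $E'$ cancel, and we obtain
\[
\xi \wedge g[n_{2\kappa}]_{m-\kappa} = -2\,\xi \wedge \big(Ez_\kappa - g\,\Gamma(v_0, z_\kappa)\big).
\]
Since $gv_0 = D\phi$, we have $(Ez)_a = D_{ac}\phi\,z^c + (D_bg_{ac} - D_ag_{bc})v_0^bz^c$. By the formula for the Christoffel symbols of $\LC$, this means that $g^{-1}Ez - \Gamma(v_0, z) = Sz$. Finally, $\divg_0 n_{2\kappa} = 0$ implies $\xi\cdot[n_{2\kappa}]_{m-\kappa} = 0$. These facts determine the amplitude. With $z := \xi^\sharp$,
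\begin{equation} \label{eqn:amplitude3}
[n_{2\kappa}]_{m-\kappa} = -\beta^\kappa\Big(Sz - \frac{g(Sz, z)}{g(z, z)}\,z\Big).
\end{equation}

\medskip
{\it Step 5: conclusion.} By \eqref{eqn:class} we have $W_\kappa \wedge n_{2\kappa} = 0$, and by \eqref{eqn:loss} the factor $W_\kappa$ has loss $\kappa - 1$. Therefore
\[
\overline{W}_\kappa \wedge [n_{2\kappa}]_{m-\kappa} = 0 \quad \text{almost everywhere, for every } \xi \in \Xi.
\]
Fix a point at which these identities, \eqref{eqn:amplitude3} and \eqref{eqn:nonconformal} all hold. Since $|\overline{W}_\kappa| \geq 1/\nu$, the vectors $\bar n_0, \bar n_2, \ldots, \bar n_{2\kappa-2}$ are independent. Since $\kappa < d$, they are annihilated by a real covector $\omega \neq 0$. Then $\omega$ also annihilates \eqref{eqn:amplitude3}, so
\[
(\xi\cdot\bar n_0)\,\big(g(z, z)\,\omega(Sz) - g(Sz, z)\,\omega(z)\big) = 0, \qquad z = \xi^\sharp, \quad \xi \in \Xi.
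\]
A polynomial of degree four that vanishes on $\Xi = \{1, \ldots, 5\}^d$ is zero. As $\bar n_0 \neq 0$, it follows that
\[
g(z, z)\,\omega(Sz) = g(Sz, z)\,\omega(z) \qquad \text{for all } z.
\]
Thus $\omega \circ S$ vanishes on $\ker\omega$, and $\omega \circ S = c\,\omega$ for some constant $c$. Dividing by $\omega(z)$ gives $g(Sz, z) = c\,g(z, z)$. This contradicts \eqref{eqn:nonconformal} and completes the proof of Proposition \ref{prop:brackets}. \qed

\end{document}
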